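# A Sharp Convergence Threshold for Adaptive Fraud Detection with Fixed Defaults

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaptFD (Tang and Wong, ECAI 2024) scores the users, items and ratings of a network, smoothing the scores toward three default values. Its main theorem asserts convergence at rate $(1+z)/(2z)$, where $z\ge2$ is a normalization constant. We show that this assertion is false, both for running-mean defaults and for some fixed defaults. For fixed defaults we replace it by a sharp result. The equations have a unique solution on every network and for every default fairness if and only if the default trustworthiness $t$ is at least an explicit threshold $\kappa$. For $t>\kappa$, a new solver for the same equations converges from every start at a network-independent rate $1-\Theta(t-\kappa)$. For fixed $z$, no local algorithm improves this order. With default quality $0$ and default trustworthiness $1$, two rounds of the solver make as many passes as Tang and Wong count for one iteration, and have rate $16/25$, or $49/100$ if $z\ge3$. This is below the asserted rate for every $z\ge2$.

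## 1 Introduction

Graph-based fraud detectors often define the fairness of users, the quality of items and the trustworthiness of ratings in terms of one another. Such scores are useful only if the equations determine them and can be solved in a few passes over the data.

Tang and Wong [1] state a guarantee of this kind for AdaptFD. Their Theorem 3 asserts that, after $i$ iterations,

$$|F^\infty(u)-F^i(u)|,\ |T^\infty(r)-T^i(r)|\le\Big(\frac{1+z}{2z}\Big)^{i},\qquad |Q^\infty(p)-Q^i(p)|\le\Big(\frac{1+z}{2z}\Big)^{i-1}.\tag{$*$}$$

They also state that the initial defaults do not affect the outcome. At $z=2$ the rate is $3/4$, as for the earlier detectors Rev2 and FairJudge [2, 3].

However, AdaptFD has a feedback loop that those detectors lack. The weight of a default depends on the trustworthiness scores being computed. Distrust moves the quality of an item toward the default, which can make its ratings look more deviant and produce further distrust. We determine when this loop is stable. Our contributions are as follows:

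- **An exact threshold.** Fix the default quality $q$ and default trustworthiness $t$, and let $\lambda$ be the regularization parameter. The solution is unique for every network and every fixed default fairness exactly when
$$t\ \ge\ \kappa:=\frac{1+(1+\lambda)(1+|q|)/z}{2+\lambda}.$$
- **The optimal order of convergence.** For fixed defaults with $t>\kappa$, our solver has rate $1-t(t-\kappa)/8$ per linear-time round. No local algorithm has a network-independent rate below $1-4(t-\kappa)/t$.
- **A better rate than $(*)$.** At $(q,t)=(0,1)$, the rate per round is $4/5$, or $7/10$ for $z\ge3$. Two rounds cost one iteration in the accounting of [1], which gives $16/25$ and $49/100$.
- **A counterexample for updated defaults.** With running means as defaults, two constant initializations of AdaptFD can stay apart forever. Some restriction on the defaults is therefore necessary.

## 2 Related Work

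### 2.1 Convergence of Graph-based Scoring

Contraction arguments give convergence for bias and prestige [4], fairness and goodness [5], and wider families of reputation scores [6, 7]. De Kerchove and Van Dooren [8] analyze iterative filtering through an objective function. Mundinger and Le Boudec [9] find a transition between one and two fixed points in a different, mean-field reputation model.

Apart from [1], the closest result is the $3/4$ bound of Kumar et al. [2, 3]. Their smoothing weights do not depend on the scores, so it does not apply to AdaptFD. We know of no later analysis of the AdaptFD equations.

### 2.2 Proof Techniques

Solving for one variable while holding the others fixed is the nonlinear Gauss–Seidel idea [10]. State-dependent error weights come from contraction analysis [11] and from the potential method for correlation decay [12], where they also reach a uniqueness threshold. Our lower bound uses indistinguishable neighborhoods, as in distributed computing [13]. What is new here is the threshold, the inequalities that attain it, and the extremal networks.

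## 3 Problem Formulation

### 3.1 Preliminaries

A rating network is a finite bipartite graph $\mathcal G=(\mathcal U,\mathcal P,\mathcal R)$ without isolated nodes. A rating $r=(u,p)$ has value $w_r\in[-1,1]$. The set of ratings given by $u$ is $\mathcal R_u$. We write $\langle\cdot\rangle_u$ and $\langle\cdot\rangle_p$ for averages over the ratings at a node.

The parameters are $z\ge2$, $\lambda>0$ and an integer $\sigma\ge1$. The defaults are $q\in[-1,1]$ and $t,f\in[0,1]$. With $\gamma_u=\min(1,|\mathcal R_u|/\sigma)$ and $S_r=(3-w_r)/2$, put

$$(a_u,b_u,c_u)=\frac{(\gamma_u,\,1,\,\lambda\gamma_u)}{1+\gamma_u+\lambda\gamma_u},\qquad \omega_u=\frac1{1+\sum_{r\in\mathcal R_u}S_r},\qquad \omega_r=S_r\omega_u .$$

We also use

$$s=1-t,\qquad \alpha=\frac1{2+\lambda},\qquad \nu=\frac{1+|q|}z,\qquad \kappa=\alpha+(1-\alpha)\nu .$$

Thus $0<a_u\le\alpha<1/2$ and $1/z\le\kappa\le1$. Users with at least $\sigma$ ratings have $(a_u,b_u,c_u)=(\alpha,\alpha,1-2\alpha)$.

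### 3.2 Metrics

Given quality $Q(p)\in[-1,1]$, trustworthiness $T(r)\in[0,1]$ and fairness $F(u)\in[0,1]$, define

$$y_r=1-T(r),\qquad P_u=1-F(u),\qquad \beta_p=\langle y\rangle_p,$$

$$D_r=\frac{w_r-Q(p)}z,\qquad B_u=\langle D\rangle_u,\qquad g_r=b_u|D_r|+c_u|B_u|,\qquad e_r=a_uP_u+g_r .$$

Equations (9)–(12) of [1] then read

$$Q(p)=\langle Tw+(1-T)q\rangle_p,\tag{1}$$

$$y_r=s\beta_p+(1-\beta_p)e_r,\tag{2}$$

$$P_u=\omega_u(1-f)+\sum_{r\in\mathcal R_u}\omega_ry_r.\tag{3}$$

With $x_r=(w_r-q)/z$ and $G_p=(Q(p)-q)/z$, equation (1) becomes $G_p=\langle(1-y)x\rangle_p$, and $D_r=x_r-G_p$.

**Definition 1 (Scoring Problem).** *Given a network and fixed defaults, find a solution $(Q,T,F)$ of (1)–(3). When the solution is unique, the error of an estimate is its largest absolute deviation over all items, ratings and users.*

The defaults are fixed throughout, except in Section 5.3 and its proof.

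## 4 Methodology

AdaptFD evaluates (1), (2) and (3) in turn. We keep these equations but solve two of their feedback loops in closed form. Assume $t>0$.

### 4.1 Eliminate User Feedback

For given item values, substituting (2) into (3) gives a linear equation for $P_u$. Its solution is

$$P_u=\frac{\omega_u(1-f)+\sum_{r\in\mathcal R_u}\omega_r\,[s\beta_p+(1-\beta_p)g_r]}{1-a_u\sum_{r\in\mathcal R_u}\omega_r(1-\beta_p)}.\tag{4}$$

### 4.2 Eliminate Item Feedback

Let $\bar e_p=\langle e\rangle_p$. Averaging (2) gives $t\beta_p=(1-\beta_p)\bar e_p$. For given $e$ we therefore set

$$\beta_p^+=\frac{\bar e_p}{t+\bar e_p},\qquad y_r^+=s\beta_p^++(1-\beta_p^+)e_r,\qquad G_p^+=\langle(1-y^+)x\rangle_p.\tag{5}$$

These values satisfy $\langle y^+\rangle_p=\beta_p^+$.

### 4.3 The Algorithm

A *state* gives each item a pair $(\beta_p,G_p)$ with $0\le\beta_p\le1/(1+t)$ and $q+zG_p\in[-1,1]$.

> **Algorithm 1.** Start from any state and repeat the following round.
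>
> 1. *User pass:* compute every $B_u$, and every $P_u$ by (4).
> 2. *Item pass:* with $e_r=a_uP_u+g_r$, replace the state by $(\beta^+,G^+)$ from (5).
>
> Return $F=1-P$, $T=1-y^+$ and $Q=q+zG^+$ from the last round.

Formula (4) is the fixed point of a contraction of $[0,1]$. Hence $P_u,e_r,y_r^+\in[0,1]$, and states map to states. By construction, fixed states correspond bijectively to solutions of (1)–(3).

#### 4.3.1 Time Complexity Analysis

The user pass accumulates the sums of $D_r$, $S_r$, $S_r\beta_p$ and $S_r(1-\beta_p)|D_r|$. The item pass accumulates those of $e_r$, $x_r$ and $e_rx_r$, since

$$G_p^+=(1-\beta_p^+)\big[(1+\bar e_p)\langle x\rangle_p-\langle ex\rangle_p\big].$$

The values $T(r)$ need to be written out only at the end. Two rounds thus visit each node twice and each rating four times, which is the count given for one iteration in [1, Section 4.7.1].

#### 4.3.2 Error Bound Analysis

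Assume $t\ge\kappa$, and put

$$\theta=\frac{t-\alpha}{1-\alpha},\qquad K=\theta-\frac{t^2(\theta-\nu)}4,\qquad \rho=1-\frac{t(t-\kappa)}8 .$$

A dot denotes the derivative along a Lipschitz path of states. The first lemma allows suspicious users to be more sensitive to errors. The second shows that the smoothing of the items they rate absorbs this extra sensitivity. All proofs are in the Appendix.

**Lemma 1.** *Let $\rho_{\mathcal G}=\rho-\min_u a_u\omega_u/(2t)$. If $|\dot\beta_p|\le1$ and $|\dot G_p|\le K$ for all items, then $|\dot P_u|\le3$ and $|\dot e_r|\le\rho_{\mathcal G}(t+2\theta a_uP_u)$ for all users and ratings.*

**Lemma 2.** *If $|\dot e_r|\le t+2\theta e_r$ for all ratings of an item $p$, then $|\dot\beta_p^+|\le1$ and $|\dot G_p^+|\le K$.*

**Theorem 3.** *For fixed defaults with $t\ge\kappa$, equations (1)–(3) have exactly one solution on every network, and Algorithm 1 converges to it from every state. The error after $k\ge1$ rounds is at most*

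$$12\Big(1-\frac{t(t-\kappa)}8\Big)^{k-1}.$$

At the defaults farthest above the threshold, other error weights give a much smaller rate.

**Theorem 4.** *Fix $q=0$, $t=1$ and any $f$. For every network, $\lambda$, $\sigma$ and initial state, the error after $2i$ rounds, $i\ge1$, is at most $5(16/25)^i$. If $z\ge3$, it is at most $5(49/100)^i$.*

Since $16/25<2/3$ and $49/100<1/2$, this rate is below $(1+z)/(2z)$ for every $z\ge2$.

#### 4.3.3 Training Convergence Analysis

For $t>\kappa$, an error of at most $\varepsilon\in(0,1)$ is reached within

$$1+\Big\lceil\frac8{t(t-\kappa)}\ln\frac{12}\varepsilon\Big\rceil$$

rounds, whatever the size of the network. The defaults may first be estimated from the data, provided they are then frozen with $t>\kappa$. For $(q,t)=(0,1)$, $z=2$ and $\varepsilon=10^{-4}$, Theorem 4 requires 25 pairs of rounds, while the formula asserted in [1] gives 34 iterations.

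## 5 Worst-Case Networks

This section answers three questions:

- **RQ1.** Can the threshold be lowered?
- **RQ2.** Can another algorithm avoid the slowdown near it?
- **RQ3.** Do running-mean defaults restore $(*)$?

### 5.1 Sharpness of the Threshold (RQ1)

**Theorem 5.** *If $t<\kappa$ and $f=1$, then (1)–(3) have two distinct solutions on some network.*

Together with Theorem 3, this shows that uniqueness for all networks and all $f$ holds exactly when $t\ge\kappa$.

### 5.2 Optimality of the Rate (RQ2)

Call an algorithm *local* if its estimate of $F(u)$ after $k$ rounds is a function of the parameters, the defaults and the part of the network within distance $2k$ of $u$. Algorithm 1 is local when started from a constant state.

**Theorem 6.** *Fix defaults with $t\ge\kappa$. Suppose a local algorithm estimates every $F(u)$ within $C\varrho^k$ for all $k$ and all networks, where $C$ and $\varrho$ do not depend on the network. Then*

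$$\varrho\ \ge\ \mu:=1-\frac{t-\kappa}{(1-\alpha)(t-\alpha\nu)}\ \ge\ 1-\frac{4(t-\kappa)}t .$$

Since $t\ge1/z$, the best local rate is $1-\Theta(t-\kappa)$, with constants depending only on $z$. At $t=\kappa$ the solution is unique, but no local algorithm has a network-independent geometric rate.

### 5.3 Running Defaults (RQ3)

Tang and Wong update the defaults during training. They suggest the mean of $Q$ for $q$ and give no formula for the other two. We reset $q$ to the mean of $Q$ after (1), and $t$ to the mean of $T$ after (2). The rule for $f\in[0,1]$ may be arbitrary. A run starts from $T\equiv t$ and $F\equiv f$ and follows their update order.

**Theorem 7.** *Let $z=2$ and $\lambda=1/2$. For every $\sigma$ there are a network and a user $u$ such that, under these rules and for all $i$:*

1. *the run from $(q,t,f)=(0,1,1)$ has $F^i(u)\ge0.999$;*
2. *the run from $(q,t,f)=(0,\frac12,\frac12)$ has $F^i(u)\le0.951$.*

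*The second run violates $(*)$ even if $T^\infty$ is taken to mean that run's own limit.*

## 6 Conclusion

With fixed defaults, the condition $t\ge\kappa$ makes the AdaptFD scores well defined, and it cannot be weakened uniformly in $f$. For $t>\kappa$, the scores can be computed to any fixed accuracy in linear time. For fixed $z$, the rate has optimal order among local algorithms.

Our convergence bounds concern Algorithm 1. We have not proved that the original update order converges above the threshold, although any limit it has with fixed defaults must be the same solution. We also leave open the exact optimal rate, and the uniqueness region for a prescribed $f<1$.

## Appendix

Along a Lipschitz path of states, all quantities computed in finitely many rounds are Lipschitz. We bound their derivatives almost everywhere and then integrate. Taking an absolute value does not increase the magnitude of a derivative. The derivative bounds are homogeneous: scaling the hypotheses scales the conclusions.

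We drop indices where they are clear. For $t\ge\kappa$ we have $t=\alpha+(1-\alpha)\theta$ and

$$\nu\le K\le\theta\le t\le1,\qquad t-\theta=\alpha(1-\theta)\le(1-\alpha)(1-\theta)=s.\tag{6}$$

### A.1 Proof of Lemma 1

Fix a user. For each of its ratings put $m=1-\beta_p$ and $\hat y=s\beta+me$. By (4), $P=\omega_u(1-f)+\sum\omega_r\hat y_r$, so $\sum\omega_r\hat y_r\le P$. Differentiating and using $|\dot g|\le(1-a)\max_p|\dot G_p|$ gives

$$\Big(1-a\sum\omega_rm\Big)|\dot P|\le\sum\omega_r\Big[|s-e|\,|\dot\beta|+m(1-a)\max_p|\dot G_p|\Big].\tag{7}$$

The inequality $|s-e|\le s+\theta e$ holds at $e=0$, and at $e=1$ by (6). By convexity it holds on $[0,1]$. We also have

$$\theta e=\theta me+\theta\beta e\le\theta\hat y+\beta t,\qquad a+(1-a)\theta\le t,\qquad 2am\le1 .$$

With $h=1+2\theta P$, it follows that

$$|s-e|+m(1-a)\theta+amh\le s+\theta\hat y+\beta t+mt+\theta P=1+\theta\hat y+\theta P .$$

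The $\omega_r$-weighted sum of the right side is at most $h-\omega_u$. Hence (7) yields

$$\Big(1-a\sum\omega_rm\Big)(|\dot P|-h)\le-\omega_u .$$

The first factor lies in $(0,1]$, so $|\dot P|\le h-\omega_u\le3$. Therefore

$$|\dot e|\le a(h-\omega_u)+(1-a)K\le\alpha+(1-\alpha)K+2\theta aP-a\omega_u
=t+2\theta aP-\frac{t^2(t-\kappa)}4-a\omega_u .$$

Since $t+2\theta aP\le2t$, this is at most $\rho_{\mathcal G}(t+2\theta aP)$. ∎

### A.2 Proof of Lemma 2

Differentiating (5) gives

$$\dot\beta^+=\frac{t\langle\dot e\rangle}{(t+\bar e)^2},\qquad \dot y_r^+=\frac{t\,\dot e_r}{t+\bar e}+(s-e_r)\dot\beta^+.\tag{8}$$

Thus $|\dot\beta^+|\le t(t+2\bar e)/(t+\bar e)^2\le1$. Moreover,

$$\dot G^+=-\frac t{(t+\bar e)^2}\Big\langle\dot e\,\big[(t+\bar e)x-\langle x(e-s)\rangle\big]\Big\rangle.\tag{9}$$

*Reduction to two groups.* Put $\nu'=\min(\nu,1-\nu)$ and $\ell=\nu+\nu'\le1$. Since $z\ge2$, all $x_r$ lie in $[-\nu',\nu]$ after a common sign change if necessary. For fixed $e$ and $\dot e$, expression (9) is linear in $x$. It therefore suffices to bound it when $x=\nu$ on one group of ratings and $x=-\nu'$ on a second group. Either group may be empty.

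Suppose $|\dot e_r|\le H_r$, and let $\mathbf 1_j$ indicate group $j$. Set

$$\pi_j=\langle\mathbf 1_j\rangle,\qquad E_j=\langle e\mathbf 1_j\rangle,\qquad M_j=\langle H\mathbf 1_j\rangle,\qquad n_j=E_j-s\pi_j .$$

Because $t+\bar e=1+n_1+n_2$, the square bracket in (9) equals $\nu+\ell n_2$ on group 1 and $-(\nu'+\ell n_1)$ on group 2. So $|\dot G^+|$ is at most the maximum, over such partitions, of

$$\frac{t\,\Gamma}{(t+\bar e)^2},\qquad \Gamma=|\nu+\ell n_2|\,M_1+|\nu'+\ell n_1|\,M_2.\tag{10}$$

Now take $H=t+2\theta e$. We claim that

$$\Gamma\le\nu t+2\theta\bar e+\theta\bar e^2/t.\tag{11}$$

This proves the lemma, since it gives

$$|\dot G^+|\le\theta-(\theta-\nu)\frac{t^2}{(t+\bar e)^2}\le K .$$

*Case 1: $\nu+\ell n_2$ or $\nu'+\ell n_1$ is negative.* As $n_j\ge-s$, we have $\ell s>\nu'$. This excludes $\nu\ge1/2$, where $\ell=1$ and $\nu'=1-\nu\ge s$. Hence $\nu'=\nu$, $\ell=2\nu$ and $s>1/2$, so $\nu\le\theta\le t<1/2$. Both absolute values in (10) are at most $\nu(1+2\bar e)$. Thus

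$$\Gamma\le\nu(1+2\bar e)(t+2\theta\bar e)=\nu t+2\nu(t+\theta)\bar e+4\nu\theta\bar e^2 .$$

Now (11) follows from $\nu(t+\theta)\le\theta$ and $4\nu\le1/t$.

*Case 2: both are nonnegative.* Then

$$\Gamma=\nu(t+2\theta\bar e)-(\nu-\nu')M_2+\ell(n_2M_1+n_1M_2).$$

Put $Y=E_2\pi_1+E_1\pi_2\in[0,\bar e]$. Expanding,

$$n_2M_1+n_1M_2=(t-2s\theta)Y+4\theta E_1E_2-2st\pi_1\pi_2\le(t-2s\theta)Y+\theta\bar e^2 .$$

If $\nu>\nu'$, then $2\theta>1\ge t$, so $M_2\ge t(\pi_2+E_2)\ge tY$. If $\nu=\nu'$, the term $(\nu-\nu')M_2$ vanishes. In both situations,

$$\Gamma\le\nu t+2\nu\theta\bar e+2(\nu't-\ell s\theta)Y+\theta\bar e^2 .$$

By (6), $\nu't\le\nu'\theta+\nu's\le\theta(\nu'+s)$. Therefore

$$\nu't-\ell s\theta\le\theta\big(\nu'+s(1-\ell)\big)\le\theta(1-\nu).$$

Since $0\le Y\le\bar e$ and $t\le1$, this gives (11). ∎

### A.3 Proof of Theorem 3

Measure differences of states in the norm $\max_p\max(|\beta_p|,|G_p|/K)$. The state space is compact and convex. Its diameter is at most 2, because $K\ge1/z$.

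Apply Lemmas 1 and 2 along the segment between two states, using $a_uP_u\le e_r$. They show that a round is a contraction with factor $\rho_{\mathcal G}<\rho\le1$. Banach's fixed-point theorem gives a unique fixed state and convergence to it, also when $t=\kappa$.

After $k-1$ rounds the distance to the fixed state is at most $2\rho^{k-1}$. Along a unit-speed segment, the lemmas give $|\dot P|\le3$, $|\dot e|\le2$ and $|\dot\beta^+|\le1$. Hence $|\dot y^+|\le3$ by (8). Since $|w-q|\le2$, the output quality has derivative at most 6 in magnitude. The outputs of round $k$ thus have error at most $12\rho^{k-1}$. ∎

### A.4 Proof of Theorem 4

Here $s=0$, $\nu=\nu'=1/z$ and $\beta\le1/2$. Choose

$$(\chi,L,\rho_0)=\big(\tfrac12,\tfrac45,\tfrac45\big)\ \text{ for }z\ge2,\qquad\text{or}\qquad(\chi,L,\rho_0)=\big(0,\tfrac47,\tfrac7{10}\big)\ \text{ for }z\ge3 .$$

Suppose that $|\dot\beta_p|\le1+\chi\beta_p$ and $|\dot G_p|\le L$ for all $p$. We show that

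$$|\dot\beta_p^+|\le\rho_0(1+\chi\beta_p^+),\qquad|\dot G_p^+|\le\rho_0L.\tag{12}$$

*User pass.* Let $m=1-\beta$ and $h=L+2P$. We claim that each rating satisfies

$$e(1+\chi\beta)+m(1-a)L+amh\le L+2aP+2(1-a)me.\tag{13}$$

The left side minus the right side is

$$e\,[\,2a-1+\beta(\chi+2-2a)\,]-\beta(L+2aP).$$

Since $2a-1\le2\beta(2a-1)$, the square bracket is at most $\beta(\chi+2a)$. Using $e\le1-a+aP$ and $\chi+2a\le2$, the difference is at most

$$\beta\,[(1-a)(\chi+2a)-L]\le\beta\,[(\chi+2)^2/8-L]\le0 .$$

This proves (13). The $\omega_r$-weighted sum of its right side is at most $h$, so (7) gives $|\dot P|\le L+2P$. Consequently

$$|\dot e|\le L+2aP\le L+2\min(e,\tfrac12).\tag{14}$$

*Item pass, first coordinate.* By (8) and (14),

$$|\dot\beta^+|\le\frac{L+2\bar e}{(1+\bar e)^2}=(1-\beta^+)\big(L+(2-L)\beta^+\big).$$

For the first choice of constants this is at most $\frac45(1+\beta^+/2)$. For the second it is at most $1/(2-L)=7/10$.

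*Item pass, second coordinate.* By (14), $|\dot e|\le A(1+e)$ with $A=2(L+1)/3$. Apply (10) with $H=A(1+e)$. By symmetry assume $d=E_2-E_1\ge0$. Then

$$\Gamma=\frac Az\big[(1+2E_2)(\pi_1+E_1)+(1+2E_1)(\pi_2+E_2)\big]
=\frac Az\big[(1+\bar e)^2+d(\pi_1-\pi_2-d)\big].$$

As $d\le\pi_2$ and $d\le\bar e$,

$$d(\pi_1-\pi_2-d)\le d(1-3d)=\frac{(1+d)^2-(1-7d)^2}{16}\le\frac{(1+\bar e)^2}{16}.$$

Hence $|\dot G^+|\le17(L+1)/(24z)$. This is at most $51/80<16/25$ for the first choice, and at most $187/504<2/5$ for the second. This proves (12).

*Iteration.* Parametrize the segment from the initial state to the fixed state by $[0,1]$. It has $|\dot\beta|\le1/2$ and $|\dot G|\le2/z\le\frac54L$. Apply (12) to its images under the first $k-1$ rounds.

Under the hypotheses of (12), equations (8) and (14) and the bound on $\dot P$ show that every output has derivative at most $L+2\le14/5$ in magnitude. The error after $k$ rounds is therefore at most

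$$\tfrac54\cdot\tfrac{14}5\,\rho_0^{k-1}\le5\rho_0^k .$$

Take $k=2i$. ∎

### A.5 Proof of Theorem 5

Choose $w\in\{-1,1\}$ with $|w-q|=z\nu$. Let each of $N\ge\sigma$ users give the rating $w$ to each of $N$ items. If $y_r=y$ for all $r$, then (1) and (3) give

$$|D|=|B|=\nu y,\qquad P=(1-\omega_u)y .$$

So $e=\kappa_Ny$, where $\kappa_N=\kappa-\alpha\omega_u\to\kappa$. Equation (2) becomes $ty=(1-y)\kappa_Ny$. For large $N$ we have $\kappa_N>t$, and $y=0$ and $y=1-t/\kappa_N$ are distinct solutions. ∎

### A.6 Proof of Theorem 6

Fix $J\ge2$, an even $N\ge\sigma$, and $w$ as in A.5. Take layers $V_0,\dots,V_{2J}$ with $|V_j|=N^{2J+1-j}$. Even layers consist of users and odd layers of items. Consecutive layers are completely joined. In the first network all ratings equal $w$. In the second, half of the users in $V_0$ give $-w$ instead.

By Theorem 3 both solutions are unique, so they respect the symmetries of the networks. Let $N\to\infty$ along a subsequence on which the finitely many classes of scores converge. For $j\ge1$, let $\beta_j$ be the limit of $\beta_p$ on $V_{2j-1}$, and let $P_j$ be the limit of $P_u$ on $V_{2j}$.

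In the limit $\omega_u=0$, and averages at a node outside $V_0$ involve only the ratings joining it to the preceding layer. Whenever $V_{2j-1}$ is rated unanimously, we obtain

$$P_j=s\beta_j+(1-\beta_j)\big(\alpha P_j+(1-\alpha)\nu\beta_j\big),\tag{15}$$

$$t\beta_{j+1}=(1-\beta_{j+1})\big(\alpha P_j+(1-2\alpha)\nu\beta_j+\alpha\nu\beta_{j+1}\big)\qquad(j<J).\tag{16}$$

*First network.* As in A.5, $t\beta_1=(1-\beta_1)\kappa\beta_1$. Since $t\ge\kappa$, this forces $\beta_1=0$. Since $t>\alpha\nu$, equations (15) and (16) then give $\beta_j=P_j=0$ for all $j$.

*Second network.* Each rating $-w$ contributes at least 1 to the average that equals $|w-Q(p)|$. So in the limit $|w-Q|\ge1/2$ on $V_1$, and $|B|\ge1/(2z)$ on $V_2$. Hence $\bar e\ge(1-2\alpha)/(2z)$ on $V_3$, and $\beta_2$ has a positive lower bound independent of $J$.

For $\beta_j\in(0,1/(1+t)]$, equation (15) determines $P_j>0$, and the quadratic (16) has exactly one root $\beta_{j+1}=\psi(\beta_j)$ in $(0,1)$. The function $\psi$ is continuous and positive. As $t>\alpha\nu$, it tends to 0 at 0, and

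$$\lim_{\beta\downarrow0}\frac{\psi(\beta)}\beta=\frac{\alpha s/(1-\alpha)+(1-\alpha)\nu}{t-\alpha\nu}=\mu\in(0,1].$$

So for each $\mu'\in(0,\mu)$ there is $c>0$ with $\psi(\beta)\ge\min(\mu'\beta,c)$. Also, (15) gives $P_J\ge\frac t{1+t}(1-\alpha)\nu\beta_J$. Therefore $P_J\ge c'(\mu')^J$, with $c'>0$ independent of $J$.

*Comparison.* A user in $V_{2J}$ has the same neighborhood of radius $2J-2$ in both networks. It receives the same estimate after $J-1$ rounds, so its two true fairness values differ by at most $2C\varrho^{J-1}$. Letting $N\to\infty$ gives

$$2C\varrho^{J-1}\ge c'(\mu')^J\quad\text{for all }J\ge2 .$$

Thus $\varrho\ge\mu'$ for every $\mu'<\mu$. The last inequality of the theorem follows from $1-\alpha\ge1/2$ and $t-\alpha\nu\ge t/2$. ∎

### A.7 Proof of Theorem 7

For a large $N\ge\sigma$, take three kinds of items:

- $N^2$ *crowd* items, all rated $+1$ by one set of $N^2$ users and $-1$ by another set of $N^2$ users;
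- $N$ *target* items, all rated $1/2$ by 999 further *test* users and $1$ by one further user $v$;
- $N^3$ *private* items, each rated only by $v$, with value $0$.

Every user has $(a,b,c)=(0.4,0.4,0.2)$, and both runs preserve the symmetries of the network. Crowd ratings form a fraction $1-O(1/N)$ of all ratings. Private items form such a fraction of all items, and of the items rated by $v$. A prime now denotes the next iteration. All $O(1/N)$ terms are uniform in the iteration number, and $f$ enters only through such terms.

*Default trustworthiness.* Let $\xi$ be the mean of $y$ over the crowd ratings, so that $s=\xi+O(1/N)$. Over these ratings, both $|D|$ and $|B|$ have mean exactly $1/2$. Hence $\xi'=s\xi+(1-\xi)(0.4\xi+0.3)+O(1/N)$, that is,

$$\xi'-\tfrac12=(0.4+0.6\xi)(\xi-\tfrac12)+O(1/N).$$

The multiplier lies in $[0,0.76]$ while $\xi\le0.6$. By induction, $s\le\frac12+O(1/N)$ in the first run and $s=\frac12+O(1/N)$ in the second.

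*Default quality.* Let $\eta$ be the value of $y$ on private ratings. Then $q'=\eta q+O(1/N)$. Also, $\eta'$ is a convex combination of $s$ and a value $e\le0.4\eta+0.3|q|+O(1/N)$. Induction gives $\eta\le0.6$ and $q=O(1/N)$ in both runs. Consequently

$$\eta'=s\eta+0.4\eta(1-\eta)+O(1/N)\le0.9\eta+O(1/N).\tag{17}$$

In the first run it follows that $\eta$, $P_v$ and $B_v$ are all $O(1/N)$.

*Target items.* Let $y$ and $y_v$ be the values on the target ratings of the test users and of $v$. Put

$$\beta=0.999y+0.001y_v,\qquad\Delta=0.4995y+0.001y_v-0.0005 .$$

Then $\frac12-Q=\Delta+O(1/N)$. Test users have $P=y+O(1/N)$ and $e=0.4y+0.3|\Delta|+O(1/N)$.

In the first run,

$$y'\le\tfrac12\beta+0.4y+0.3|\Delta|+O(1/N),\qquad y_v'\le\tfrac12\beta+0.1+0.2\Delta+O(1/N).$$

Both main terms are nondecreasing in $y$ and $y_v$. At $(y,y_v)=(0.0008,0.11)$ they are below $0.00078$ and $0.101$, respectively. For large $N$, the bounds $y\le0.0008$ and $y_v\le0.11$ therefore persist. This proves statement 1 for any test user.

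In the second run, suppose $y\ge0.05$. Then $\beta\ge0.04995$ and, for large $N$, $e\ge0.0273$. So

$$y'\ge\tfrac12(0.04995)+(0.95005)(0.0273)-O(1/N)>0.05 .$$

Since $y=1/2$ initially, this proves statement 2.

*The run's own limit.* In the second run, (17) gives $\limsup_i\eta^i=O(1/N)$. For fixed $i$ and $N\to\infty$, the value $\eta^i$ tends to the $i$-th iterate of $\eta\mapsto\eta(0.9-0.4\eta)$ from $1/2$. These iterates are positive, and their successive ratios tend to $0.9$. Thus for some $i$ the $i$-th iterate exceeds $(3/4)^i$. For that $i$ and large $N$, the private ratings violate $(*)$. ∎
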